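# Lossy Source Coding with an Unknown Focus Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dytso and Cardone showed that, for each fixed focus parameter $\gamma$, the focal loss has the same distortion-rate function as the log loss. This work determines how far that conclusion can be made uniform in $\gamma$. One compressor for a known finite source must match, for every $\gamma$, the best code of a given budget designed for that $\gamma$. With fixed-length codes, matching $M$ messages takes exactly $2M-1$ messages in the worst case. With an average rate $R$, measured by expected length or mutual information, the required rate is the value of a secretary problem, up to logarithmic corrections. Its worst case over sources of entropy at most $H$ is $(1+o(1))\sqrt{RH}$ when $R\to\infty$ and $R=o(H)$. If only $\gamma\le\Gamma$ matters, the worst case is $(1+o(1))\sqrt{(R\log\Gamma)/2}$ when $R\to\infty$ and $R=o(\log\Gamma)$. For memoryless sources and unrestricted $\gamma$, the limiting rate is found in closed form. The lower bounds use focus parameters that grow with the source.

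## I. Introduction

In compression with soft reconstruction, the decompressor returns a distribution $\hat P$ and is charged according to the mass it gives to the true symbol. Dytso and Cardone [1] proposed charging the focal loss of [2],
$$\mathsf d(x;\hat P)=(1-\hat P(x))^\gamma\log\frac1{\hat P(x)},\qquad\gamma\ge0.$$
Logarithms are base two, and $\gamma=0$ gives the log loss. With the loss applied to a whole block and divided by its length, they showed that a memoryless source has distortion-rate function $[H-R]^+$ for every fixed $\gamma$. Their single-shot code has an auxiliary distribution that can be tuned to $\gamma$, but in the limit no tuning is needed.

The focus parameter belongs to whoever uses the data, and it may be chosen after the data are stored. This suggests strengthening their result by fixing the compressor first and letting $\gamma$ vary afterwards.

**Definition 1 (Universal compressor).** Fix a source, a budget, and a range of focus parameters. A compressor is *universal* if, for each $\gamma$ in the range, its average distortion under the best decompressor is at most the optimal distortion for that $\gamma$ and that budget.

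We ask how much larger the budget of a universal compressor must be. The answer depends strongly on whether the rate is fixed or averaged.

### A. Literature Review

Source coding under the log loss was developed in [3], and its single-shot theory in [4]. The achievability scheme of [1] adapts a greedy code from [4]. For a given $\gamma$, the best soft reconstruction was characterized in [5], [6].

The closest formulation to ours is that of Zhang, Qian, Chen and Khisti [7], from whom we take the notion of a rate penalty for one encoder serving many decoders. Their objectives are distortion-perception pairs, and their penalty vanishes for a scalar Gaussian source under quadratic criteria. Codes evaluated under a mismatched distortion measure are studied in [8], [9]. In [10], [11], universality over distortion measures has no first-order cost, but the encoder is told the measure. We know of no earlier lower bound for an unknown focus parameter.

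Three of our tools are known. Comparing the truncated means in (1) is the star-shaped stochastic order [12]. The constraints in (3) are the linear programming description [13] of stopping rules in the secretary problem [14]. Assigning sorted symbols to messages cyclically is familiar from guessing with side information [15].

### B. Paper Contributions and Outline

Section II defines the fundamental limits. Section III proves the converse bounds, and Section IV gives the corresponding codes. Together they settle the worst case for fixed-length codes and reduce the average-rate problem, for every finite source, to optimal stopping. Section V derives the sharp worst-case laws and the memoryless limit, and gives examples. Section VI concludes.

## II. Definitions and Single-Shot Preliminaries

Let $X\sim P$ take values in a finite set $\mathcal X$, with $P>0$. As in [1], symbol weights are absorbed into $P$. Put $\imath=\log(1/P(X))$ and $H=\mathbb E[\imath]$.

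A *description* is a finite-valued random variable $U$ jointly distributed with $X$. A decompressor maps each value $u$ to a distribution $\hat P_u$. In terms of its log loss $\Lambda=\log(1/\hat P_U(X))$, its focal loss is $\phi_\gamma(\Lambda)$, where
$$\phi_\gamma(s)=s(1-2^{-s})^\gamma,\qquad \phi_\gamma(0)=0,\quad\phi_\gamma(\infty)=\infty.$$
This function is nondecreasing in $s$, nonincreasing in $\gamma$, and at most $s$. Let $d(U;\gamma)$ be the minimum of $\mathbb E[\phi_\gamma(\Lambda)]$ over decompressors.

The fixed-length limit of [1] is
$$d^*(M;\gamma)=\min_{f:\mathcal X\to[1:M]}d(f(X);\gamma).$$

We consider two notions of average rate.

- **Model V.** The description $U=f(X)$ takes values in a binary prefix code, and its rate is its expected length.
- **Model I.** The description is arbitrary, and its rate is $I(X;U)$.

In either model, let $\bar d(R;\gamma)$ be the infimum of $d(U;\gamma)$ over descriptions of rate at most $R$. In Model I this is the informational distortion-rate function of the focal loss applied letter by letter. The *universal rate* is
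$$R_{\rm u}(R;\Gamma)=\inf\{\text{rate of }U:\ d(U;\gamma)\le\bar d(R;\gamma)\text{ for all }0\le\gamma\le\Gamma\},$$
where $\Gamma=\infty$ means all finite $\gamma$. **All our theorems on $R_{\rm u}$ hold in both models.** The only relation between the models that we use is that expected length is at least $I(X;U)$.

Throughout, we write
$$\rho(r)=r+\log(r+2)+6.$$

## III. Converse

### A. Auxiliary Results

Let $J=\lfloor\imath\rfloor$, and let $N$ be its largest value.

**Definition 2.** A *level variable* is an integer random variable $S$, possibly using extra randomness, with $0\le S\le J$. Its *cost* is $\mathbb E[J-S]$.

A level variable stands for a log loss, and its cost stands for a rate. The next two lemmas give the two directions of this correspondence.

**Lemma 1.** Every description and decompressor satisfy $\mathbb E[(\imath-\Lambda)^+]\le I(X;U)+1$.

*Proof.* Let $z(x,u)=\max\{1,\hat P_u(x)/P(x)\}$, so that $\log z(X,U)=(\imath-\Lambda)^+$. By Jensen's inequality,
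$$\mathbb E[\log z(X,U)]-I(X;U)\le\log\sum_{x,u}P(x)P_U(u)z(x,u)\le\log2.\qquad\blacksquare$$

**Lemma 2.** For every level variable $S$ of cost $\mu$, there are a prefix code of expected length at most $\rho(\mu)$ and one decompressor whose average distortion is at most $\mathbb E[\phi_\gamma(S)]$ for every $\gamma\ge0$.

Lemma 2 is proved by a direct construction in Section IV.

For integers $j\ge1$, define
$$T_j(S)=\mathbb E[S\,1\{S\ge j\}]=j\,\mathbb P(S\ge j)+\sum_{i>j}\mathbb P(S\ge i).\tag{1}$$
This quantity plays the role of the focal distortion at $\log\gamma\approx j$. For $r\ge0$, let $D_j(r)$ be the minimum of $T_j(S)$ over level variables of cost at most $r$. Both $T_j(S)$ and $D_j(r)$ are nonincreasing in $j$. For $L\in\{1,2,\dots,\infty\}$, define
$$\Psi_L(r)=\min\{\mathbb E[J-S]:\ T_j(S)\le D_j(r)\text{ for all }j\le L\},\tag{2}$$
where $S$ ranges over level variables.

A *stopping rule* is a sequence $(w_j)_{j\ge1}$, vanishing for $j>N$, such that
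$$0\le w_j\le\frac{v_j}{j},\qquad v_j:=1-\sum_{i<j}w_i.\tag{3}$$
In the secretary problem, candidate $j$ is the best so far with probability $1/j$, and only such a candidate may be accepted. Then $w_j$ is the probability of accepting candidate $j$.

For $k\ge1$, the *threshold rule* $k$ has $w_j=k/(j(j-1))$ for $k<j\le N$, and $w_j=0$ otherwise. It remains a stopping rule if it is cut off at any index. The threshold rule $0$ has $w_1=1$.

**Proposition 1.** Define the rewards $\Delta_j=T_j(J)-D_{\min(j,L)}(r)$. Then
$$\Psi_L(r)=\max_w\sum_{j=1}^Nw_j\Delta_j,$$
where the maximum is over stopping rules. Moreover:

1. If $\Delta_1\le\dots\le\Delta_N$, then a threshold rule is optimal.
2. If $\delta\ge0$ and a level variable satisfies $T_j(S)\le D_j(r)+\delta$ for all $j\le L$, then its cost is at least $\Psi_L(r)-\delta$.

The proof is in Appendix A. The rewards are values of fractional knapsack problems.

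**Proposition 2.** For $j\le L$,
$$\Delta_j=\max\big\{\mathbb E[J\theta]:\ 0\le\theta\le1\{J\ge j\},\ \mathbb E[(J-j+1)\theta]\le r\big\},\tag{4}$$
where $\theta$ is a function of $J$. If $\bar\pi>0$ and $\mathbb P(J=i)\le\bar\pi$ for all $i\ge j$, then, with $\ell=(\lfloor\sqrt{2r/\bar\pi}\rfloor-1)^+$,
$$j\,\mathbb P(j\le J<j+\ell)\le\Delta_j\le r+j\sqrt{2r\bar\pi}.\tag{5}$$

*Proof.* Given $\theta$, set $S=j-1$ with conditional probability $\theta$, and $S=J$ otherwise. This proves "$\ge$" in (4).

Conversely, given $S$, set $\theta=\min\{1,(J-S)/(J-j+1)\}$ on $\{J\ge j\}$ and $\theta=0$ elsewhere. Then
$$(J-j+1)\theta\le J-S,\qquad J\theta\ge J1\{J\ge j\}-S1\{S\ge j\}.$$
Replacing $\theta$ by $\mathbb E[\theta\mid J]$ proves "$\le$".

For the lower bound in (5), take $\theta=1\{j\le J<j+\ell\}$. It is feasible because $\bar\pi\ell(\ell+1)/2\le r$. For the upper bound, let $z_i=\mathbb P(J=i)\theta(i)\le\bar\pi$. Then
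$$(\mathbb E\theta)^2\le2\sum_{i\ge j}z_i\sum_{l=j}^iz_l\le2\bar\pi r,$$
and $\mathbb E[J\theta]\le r+(j-1)\mathbb E\theta$. $\blacksquare$

Propositions 1 and 2 use only that $J$ is a bounded nonnegative integer random variable.

### B. Converse Bounds

**Theorem 1 (Fixed length).** For every $M\ge2$ and $C\ge1$, there are a source on $M^2$ symbols and a parameter $\gamma_1$ with the following property. Every compressor $f$ with at most $2M-2$ messages satisfies
$$d(f(X);\gamma)>C\,d^*(M;\gamma)\quad\text{for }\gamma=0\text{ or }\gamma=\gamma_1.$$

*Proof.* Take $n=M(M-1)+1$ light symbols of probability $\epsilon$, and $M-1$ heavy symbols of probability $p=(1-n\epsilon)/(M-1)$. Giving each heavy symbol its own message shows that $d^*(M;0)\le n\epsilon\log n$.

If a heavy symbol shares its message with another symbol, then
$$d(f(X);0)=H(X\mid f(X))\ge\min\{p,\ \epsilon\log(p/\epsilon)\}.$$
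Fix $\epsilon$ so small that this exceeds $Cn\epsilon\log n$.

Otherwise, the light symbols use at most $M-1$ messages, so some message contains at least $M+1$ of them. Every decompressor gives one of these symbols mass at most $1/(M+1)$. On the other hand, an $M$-message code can split $\mathcal X$ into $M$ sets of size $M$. Hence
$$\frac{d(f(X);\gamma)}{d^*(M;\gamma)}\ge\epsilon\left(\frac{1-1/(M+1)}{1-1/M}\right)^\gamma,$$
which exceeds $C$ for a large enough $\gamma=\gamma_1$. $\blacksquare$

**Theorem 2 (Average rate).** Let $r,\delta\ge0$ and $\rho(r)\le R$. Suppose that $d(U;\gamma)\le\bar d(R;\gamma)+\delta$ for $\gamma=j2^j$ and all positive integers $j\le L$. Then
$$I(X;U)\ge\Psi_L(r)-\delta-3\log(H+1)-10.$$
In particular, if $\Gamma\ge L2^L$, or if $\Gamma=L=\infty$, then
$$R_{\rm u}(R;\Gamma)\ge\Psi_L(r)-3\log(H+1)-10.$$

*Proof.* The decompressor may change with $\gamma$, so we convert each guarantee into a constraint on the single variable
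$$\Lambda_0=\log\frac1{P_{X|U}(X|U)}.$$

Fix $j\le L$ and $\gamma=j2^j$. For $s<j$ we have $\phi_\gamma(s)\le je^{-j}\le1$. Applying Lemma 2 to a level variable that attains $D_j(r)$ gives
$$\bar d(R;\gamma)\le D_j(r)+1.\tag{6}$$

Let $b=j+2\log j+2$ and
$$\tau_j=b+\log(8j)=j+3\log j+5.$$
Then $3\le b\le3j$ and $\tau_j\le8j$. We claim that, for all $s,s'\ge0$,
$$s\,1\{s\ge\tau_j\}\le\phi_\gamma(s')+1+2^{s-s'}.\tag{7}$$
Both cases below use that $t2^{-t}$ decreases for $t\ge2$.

- If $s'\ge b$, Bernoulli's inequality gives $\phi_\gamma(s')\ge s'-\gamma b2^{-b}=s'-b/(4j)\ge s'-1$. Since $s-s'\le2^{s-s'}$, (7) follows.
- If $s'<b$ and $s\ge\tau_j$, then $2^{s-s'}\ge8j\,2^{s-\tau_j}\ge\tau_j2^{s-\tau_j}\ge s$.

For any decompressor,
$$\mathbb E[2^{\Lambda_0-\Lambda}]\le\sum_uP_U(u)\sum_x\hat P_u(x)=1.$$
Take expectations in (7) at $(s,s')=(\Lambda_0,\Lambda)$, minimize over decompressors, and use (6). This gives
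$$\mathbb E[\Lambda_01\{\Lambda_0\ge\tau_j\}]\le D_j(r)+\delta+3,\qquad j\le L.\tag{8}$$

Now put $V=\min\{\imath,\Lambda_0\}$ and $S=\#\{j\ge1:\tau_j\le V\}$. Since $\tau_j$ increases and $\tau_j\ge j$, we have $S\le V$. Thus $S$ is a level variable, and $T_j(S)$ is at most the left side of (8). By Proposition 1,
$$\mathbb E[J-S]\ge\Psi_L(r)-\delta-3.$$

On the other hand, $V<\tau_{S+1}=S+6+3\log(S+1)$. Lemma 1 and Jensen's inequality give
$$\mathbb E[J-S]\le\mathbb E[\imath-V]+\mathbb E[V-S]\le I(X;U)+7+3\log(H+1).$$
The last two displays prove the theorem. $\blacksquare$

## IV. Achievability

Both constructions use the map $c_M:\{1,2,\dots\}\to[1:2M-1]$ given by
$$c_M(x)=\begin{cases}x,&x<M,\\ M+(x\bmod M),&x\ge M.\end{cases}$$

**Lemma 3.** Let $1\ge q(1)\ge\dots\ge q(n)\ge0$ and $\sum_xq(x)\le M$. Then some decompressor satisfies $\hat P_{c_M(x)}(x)\ge q(x)$ for all $x$.

*Proof.* It suffices to show that $q$ sums to at most one over each message. This is clear for the singletons. Extend $q$ by zeros. For $0\le i<M$,
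$$\sum_{k\ge1}q(kM+i)\le\sum_{k\ge1}\frac1M\sum_{x=(k-1)M+1}^{kM}q(x)\le1.\qquad\blacksquare$$

**Theorem 3 (Fixed length).** Label the symbols $1,2,\dots$ in order of nonincreasing probability. Then, for every $M\ge1$,
$$d(c_M(X);\gamma)\le d^*(M;\gamma)\qquad\text{for all }\gamma\ge0.$$

*Proof.* Take an optimal $M$-message code for $\gamma$, and let $q(x)=\hat P_{f(x)}(x)$. Then $\sum_xq(x)\le M$, and the distortion is $\sum_xP(x)\phi_\gamma(\log(1/q(x)))$. By the rearrangement inequality, sorting $q$ in nonincreasing order does not increase this sum. Now apply Lemma 3. $\blacksquare$

By Theorems 1 and 3, a universal fixed-length compressor needs exactly $2M-1$ messages in the worst case. We turn to variable-length codes.

*Proof of Lemma 2.* We first remove the randomness in $S$. Order the symbols by nonincreasing probability, and let $t_j=\mathbb P(S\ge j)$. Let $E_j$ be the longest final segment of $\mathcal X$ with $P(E_j)\le t_j$.

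The sets $E_j$ are nested. The set $\{J\ge j\}$ is a final segment of probability at least $t_j$, and its symbols have probability at most $2^{-j}$. Therefore
$$E_j\subseteq\{J\ge j\},\qquad t_j-2^{-j}\le P(E_j)\le t_j.$$
Let $\sigma(x)=\#\{j\ge1:x\in E_j\}$ and $K=J-\sigma(X)$. Then $\sigma(X)$ is stochastically smaller than $S$, $K\ge0$, and $\mathbb E[K]\le\mu+1$.

*Compressor.* First send $K$ with a Huffman code. On the set $\{K=k\}$, the numbers $q(x)=2^{-\sigma(x)}$ satisfy $q(x)\le2^{k+1}P(x)$, so they sum to at most $2^{k+1}$. Sort this set by nonincreasing $q$, apply $c_{2^{k+1}}$, and send the result in $k+2$ bits.

*Decompressor.* Having read $k$, use the decompressor of Lemma 3. It guarantees $\Lambda\le\sigma(X)$.

*Rate and distortion analysis.* The distortion is at most $\mathbb E[\phi_\gamma(\sigma(X))]\le\mathbb E[\phi_\gamma(S)]$ for every $\gamma$. The geometric law maximizes entropy for a given mean, so $H(K)\le\log(1+\mathbb E[K])+\log e$. The expected length is therefore at most
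$$H(K)+1+\mathbb E[K]+2\le\rho(\mu).\qquad\blacksquare$$

**Theorem 4 (Average rate).** Let $R\ge0$. If $L=\infty$, or if $\Gamma\le2^L/L$, then
$$R_{\rm u}(R;\Gamma)\le\rho\big(\Psi_L(R+3)\big).$$
This bound is achieved by a deterministic prefix code whose decompressor is also independent of $\gamma$.

*Proof.* Let $S$ attain $\Psi_L(R+3)$, and use the code of Lemma 2.

Fix $\gamma\le\Gamma$. Define $\alpha_0=0$, $\alpha_j=(1-2^{-j})^\gamma$ for $1\le j<L$, and $\alpha_j=1$ for $j\ge L$. For integers $s\ge0$, let
$$\psi(s)=s\alpha_s=\sum_{j=1}^L(\alpha_j-\alpha_{j-1})\,s1\{s\ge j\}.\tag{9}$$
The coefficients are nonnegative, and
$$\psi((s-1)^+)\le\phi_\gamma(s)\le\psi(s).\tag{10}$$
Only the left inequality for $s>L$ needs an argument. In that case, monotonicity in $\gamma$ and Bernoulli's inequality give $\phi_\gamma(s)\ge s-(2^L/L)s2^{-s}\ge s-1$.

Consider any competing description of rate at most $R$, with a decompressor of finite distortion and log loss $\Lambda$. The level variable
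$$S'=\min\{J,(\lfloor\Lambda\rfloor-1)^+\}$$
satisfies $J-S'\le(\imath-\Lambda)^++2$. By Lemma 1, its cost is at most $R+3$. Hence $T_j(S)\le D_j(R+3)\le T_j(S')$ for all $j\le L$. By (9) and (10),
$$\mathbb E[\phi_\gamma(S)]\le\mathbb E[\psi(S)]\le\mathbb E[\psi(S')]\le\mathbb E[\phi_\gamma(\Lambda)].\qquad\blacksquare$$

## V. Asymptotics, Comparisons, and Evaluations

### A. Asymptotics

The following bounds on the stopping value are proved in Appendix B.

**Proposition 3.** For every source, every $r\ge0$, and every finite $L$,
$$\Psi_\infty(r)\le\sqrt{rH},\qquad\Psi_L(r)\le r+\sqrt{rL/2}.$$

Both leading constants are sharp.

**Theorem 5 (Worst case).**

(a) Every source satisfies $R_{\rm u}(R;\infty)\le\rho\big(\sqrt{(R+3)H}\big)$. As $R\to\infty$ with $R/\bar H\to0$,
$$\sup_{P:\,H\le\bar H}R_{\rm u}(R;\infty)=(1+o(1))\sqrt{R\bar H}.$$

(b) As $R\to\infty$ with $R/\log\Gamma\to0$,
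$$\sup_PR_{\rm u}(R;\Gamma)=(1+o(1))\sqrt{\tfrac12R\log\Gamma}.$$

The suprema range over all finite alphabets.

*Proof.* The upper bounds follow from Theorem 4 and Proposition 3. In (b), take the least $L$ with $2^L/L\ge\Gamma$, so that $L\sim\log\Gamma$.

For the lower bounds, we prescribe the law $\pi$ of $J$. Any finitely supported $\pi$ with $\pi_j2^j\ge1$ on its support can be realized. Indeed, split the mass $\pi_j$ equally among $\lceil\pi_j2^j\rceil$ symbols. Each of them then has probability in $(2^{-j-1},2^{-j}]$. We use the following laws, which meet this condition for large $n$.

- For (a), take $L=\infty$ and $\pi_j\propto j^{-4}$ on $[n:n^2]$. Then $\pi_j\sim3n^3/j^4$ and $H\sim3n/2$. Choose the largest $n$ with $H\le\bar H$, so that $3n/2\sim\bar H$.
- For (b), take the largest $L$ with $L2^L\le\Gamma$, and let $n=\lfloor L/2\rfloor\sim\frac12\log\Gamma$. Take $\pi_j\propto j^{-2}$ on $[n:2n]$. Then $\pi_j\sim2n/j^2$ and $H\le2n+1$.

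Let $r=R-\log(R+2)-6$. Then $\rho(r)\le R$, $r\sim R$, and $r=o(n)$. Fix $\lambda>1$, with $\lambda<2$ in case (b).

For $n<j\le\lambda n$, apply (5) with $\bar\pi=\pi_j$. The window $\ell=\Theta(\sqrt{rn})$ tends to infinity and is $o(n)$. Hence, uniformly in these $j$,
$$\Delta_j\ge(1-o(1))\,j\sqrt{2r\pi_j}.$$
The threshold rule $n$, cut off at $\lambda n$, gives
$$\Psi_L(r)\ge(1-o(1))\sum_{n<j\le\lambda n}\frac nj\sqrt{2r\pi_j}.$$

The sum is asymptotic to $(1-\lambda^{-2})\sqrt{3rn/2}$ in case (a), and to $2(1-\lambda^{-1})\sqrt{rn}$ in case (b). The error term in Theorem 2 is $O(\log n)=o(\sqrt{rn})$. Letting $\lambda\to\infty$ in (a) and $\lambda\uparrow2$ in (b) completes the proof. $\blacksquare$

We now return to the $n$-letter setting of [1], where the reconstruction is a distribution on $\mathcal X^n$. Let $R_{\rm u}^{(n)}$ be the universal rate of the block $X^n$. Dividing the distortion by $n$ does not affect it.

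**Theorem 6 (Memoryless sources).** Let $X^n$ be i.i.d. with entropy $H$ per letter, and let $0<R<H$. Then
$$\lim_{n\to\infty}\frac{R_{\rm u}^{(n)}(nR;\infty)}n=R\left[1+W\!\left(\frac{H-R}{eR}\right)\right],$$
where $W(y)$ is the positive solution of $ze^z=y$.

*Proof.* We first replace $J$ by a constant. Suppose that $\mathbb E|J-J'|\le\eta$, and use primes for quantities defined from $J'$. The map $S\mapsto\min\{S,J'\}$ turns level variables for $J$ into level variables for $J'$. It does not increase any $T_j$, and it increases the cost by at most $\eta$. Thus $D_j'(r+\eta)\le D_j(r)$. Applying the map in the other direction to an optimizer of $\Psi'_\infty(r+\eta)$ gives
$$\Psi_\infty(r)\le\Psi'_\infty(r+\eta)+\eta.$$
The same holds with $J$ and $J'$ exchanged.

For $X^n$, take $J'\equiv h=\lfloor nH\rfloor$, so that $\eta=O(\sqrt n)$. By Theorems 2 and 4, it suffices to find the limit of $\Psi'_\infty(r)/h$ when $r/h\to\kappa:=R/H$.

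By (4), the rewards for $J'$ are
$$\Delta_j=h\min\left\{1,\frac r{h-j+1}\right\},\qquad1\le j\le h.$$
They are nondecreasing, so a threshold rule is optimal. Moreover, $\Delta_j/h=F(j/h)+o(1)$ uniformly in $j$, where $F(t)=\kappa/\max\{\kappa,1-t\}$.

We have
$$\frac k{j(j-1)}=\int_{(j-1)/h}^{j/h}\frac{k/h}{t^2}\,dt,$$
and $F$ is uniformly continuous. So the threshold rule $k$ has value $h(G(k/h)+o(1))$, uniformly in $k$, where $G(0)=\kappa$ and
$$G(a)=\int_a^1\frac{aF(t)}{t^2}\,dt=\begin{cases}\kappa+\kappa a\ln\dfrac{(1-\kappa)(1-a)}{\kappa a},&0<a\le1-\kappa,\\[6pt]1-a,&1-\kappa\le a\le1.\end{cases}$$

The function $G$ is continuous, and its second branch is at most $\kappa$. Its first branch is concave. With $z=a/(1-a)$, the derivative of that branch vanishes when $ze^z=(1-\kappa)/(e\kappa)$. This point satisfies $a<1-\kappa$, and there $G(a)=\kappa(1+z)$. Multiplying by $H$ gives the claim. $\blacksquare$

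For a source with $H=1$, Theorem 6 gives the following values.

| Rate $R$ with $\gamma$ known | 0.01 | 0.10 | 0.25 | 0.50 | 0.75 |
|---|---|---|---|---|---|
| Universal rate | 0.036 | 0.210 | 0.401 | 0.639 | 0.832 |

The ratio of the two rates is unbounded as $R\to0$. The penalty does not come from demanding an exact match. By the parameter $\delta$ in Theorem 2, it persists if the per-letter distortion may exceed the optimum by $o(1)$.

The penalty does require focus parameters exponential in $n$. If $\log\Gamma_n=o(n)$, then Theorem 4 and Proposition 3 give
$$R_{\rm u}^{(n)}(nR;\Gamma_n)\le nR+o(n).$$
So, under an average-rate constraint, the irrelevance of $\gamma$ found in [1] extends to every subexponential range, and it fails for the full range.

### B. Examples

**Example 1 (The untuned greedy code).** The compressor of [1], [4], with auxiliary distribution $P$, processes the symbols in order of decreasing probability and assigns each to the currently least probable message. It does not depend on $\gamma$, but it cannot replace $c_M$ in Theorem 3.

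Let $M\ge2$ and $P(x)\propto3^{-x}$ on $[1:Mk]$. Each symbol outweighs all later symbols together. With $M'$ messages, the greedy compressor therefore puts the last $Mk-M'+1$ symbols in one message. If $M'\le(M-1)k$, that message has more than $k$ symbols. As in the proof of Theorem 1, the distortion then exceeds $d^*(M;\gamma)$ for large $\gamma$, whatever the decompressor. Since $k$ is arbitrary, no number of messages depending only on $M$ makes this compressor universal.

**Example 2 (Zipf's law).** Let $P(x)=1/(xZ)$ on $[1:2^n]$, where $Z\sim n\ln2$. Then $J=j$ exactly when $2^j/Z\le x<2^{j+1}/Z$. Harmonic sums give $\mathbb P(J=j)=O(1/n)$ for all $j$. For fixed $\epsilon>0$, they also give $\mathbb P(J=j)\le(1+o(1))/n$ for $j\ge\epsilon n$, with asymptotic equality when $j\le n$. In addition, $N\sim n$ and $H\sim n/2$.

For $1\le r=o(n)$, (5) yields
$$\Delta_j\le(j/N+o(1))\sqrt{2rn}$$
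uniformly in $j\le N$, with a matching lower bound for $\epsilon n\le j\le(1-\epsilon)n$. The rewards $j/N$ define the classical secretary problem. Its value tends to $1/e$, and a threshold near $N/e$ attains this limit [14].

Hence $\Psi_\infty(r)\sim\sqrt{2rn}/e$. By Theorems 2 and 4,
$$R_{\rm u}(R;\infty)\sim\frac2e\sqrt{RH}\qquad\text{when }R\to\infty,\ R=o(n).$$
Also, since $\rho(1)<9$, matching all codes of rate nine bits takes $\Theta(\sqrt{\log|\mathcal X|})$ bits.

## VI. Conclusion

Not knowing the focus parameter costs a fixed-length compressor less than one bit, with exact worst case $2M-1$ messages. Under an average-rate constraint the cost is unbounded. For $1\ll R\ll H$, the worst-case universal rate is asymptotically the geometric mean of $R$ and $H$. When $\gamma$ is unrestricted, even memoryless sources pay a first-order penalty.

These lower bounds rely on large focus parameters. We have not determined the exact penalty for a small fixed set such as $\gamma\in\{0,2\}$, or the sharp worst case when $R$ is a fixed fraction of $H$.

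## Appendix A: Proof of Proposition 1

Set $A_N=0$ and, for $j=N,\dots,1$,
$$a_j=\frac{(\Delta_j-A_j)^+}{j},\qquad A_{j-1}=A_j+a_j.$$
We show that the stopping value and $\Psi_L(r)$ both equal $A_0$. Write $p_j=\mathbb P(J\ge j)$ and $\bar D_j=D_{\min(j,L)}(r)$. Since $T_j(S)$ is nonincreasing in $j$ and vanishes for $j>N$, the constraints in (2) are equivalent to $T_j(S)\le\bar D_j$ for $1\le j\le N$. The same is true with $\delta$ added to the right sides.

*The stopping value.* Every stopping rule satisfies
$$v_jA_{j-1}=v_jA_j+\frac{v_j}j(\Delta_j-A_j)^+\ge v_{j+1}A_j+w_j\Delta_j.$$
Equality holds when $w_j=(v_j/j)1\{\Delta_j\ge A_j\}$. Summing over $j$ shows that the stopping value is $A_0$. The sequence $A_j$ is nonincreasing in $j$, so this optimal rule is a threshold rule when $\Delta_j$ is nondecreasing.

*Lower bound on the cost.* Suppose that $T_j(S)\le\bar D_j+\delta$ for all $j\le N$. Put
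$$\tilde a_j=p_j-\mathbb P(S\ge j)\ge0,\qquad\tilde A_j=\delta+\sum_{i>j}\tilde a_i.$$
By (1),
$$j\tilde a_j+\tilde A_j=T_j(J)-T_j(S)+\delta\ge\Delta_j.$$
Hence $\tilde A_{j-1}\ge\tilde A_j+(\Delta_j-\tilde A_j)^+/j$. The right side is nondecreasing in $\tilde A_j$, and $\tilde A_N\ge A_N$. Backward induction gives
$$\mathbb E[J-S]+\delta=\tilde A_0\ge A_0.$$

*Attainment.* For $1\le j\le N$, let
$$t_j=p_j-a_j,\qquad B_j=\sum_{i=j+1}^Nt_i,\qquad y_j=\frac{\bar D_j-B_j}j.$$
By (1), $\Delta_j-A_j=j(p_j-y_j)$, so $t_j=\min\{p_j,y_j\}$. We have $y_N\ge0$, and for $j<N$,
$$jy_j\ge\bar D_{j+1}-B_{j+1}-t_{j+1}=(j+1)y_{j+1}-t_{j+1}\ge jy_{j+1}.$$
Thus $t_j$ is nonincreasing and $0\le t_j\le p_j$. The quantile coupling gives a level variable with $\mathbb P(S\ge j)=t_j$. It satisfies $T_j(S)=jt_j+B_j\le\bar D_j$, and its cost is $\sum_ja_j=A_0$. $\blacksquare$

## Appendix B: Proof of Proposition 3

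Fix a stopping rule. By (3), $jv_{j+1}\ge(j-1)v_j$, so
$$(j-1)v_j\ \text{is nondecreasing in }j.\tag{11}$$
For $j\le L$, let $\theta_j$ attain the maximum in (4).

*The case $L=\infty$.* Let $Y=\sum_jw_j\theta_j$, so that the value of the rule is $\mathbb E[JY]$. Put $m_j=(v_j+v_{j+1})/2$. Since $0\le\theta_i\le1\{J\ge i\}$,
$$\frac{Y^2}2\le\sum_{j\le J}w_j\theta_j\Big(\frac{w_j}2+\sum_{j<i\le J}w_i\Big)=\sum_{j\le J}w_j\theta_j(m_j-v_{J+1}).$$
For $j\le J$, (11) gives $Jv_{J+1}\ge(j-1)v_j\ge(j-1)m_j$. Hence $J(m_j-v_{J+1})\le(J-j+1)m_j$, and the constraint in (4) yields
$$\mathbb E[JY^2]\le2r\sum_jw_jm_j=r\sum_j(v_j^2-v_{j+1}^2)\le r.$$
By the Cauchy–Schwarz inequality,
$$\mathbb E[JY]\le\sqrt{\mathbb E[J]\,\mathbb E[JY^2]}\le\sqrt{rH}.$$

*The case $L<\infty$.* For $j>L$,
$$\Delta_j=\mathbb E[J\theta_L]-\mathbb E[J1\{L\le J<j\}]\le\mathbb E[J\theta_L1\{J\ge j\}].$$
On $\{J>L\}$, (11) gives $J(v_{L+1}-v_{J+1})\le(J-L)v_{L+1}$. Therefore
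$$\sum_{j>L}w_j\Delta_j\le\mathbb E\big[J\theta_L(v_{L+1}-v_{J+1})1\{J>L\}\big]\le rv_{L+1}.$$

For $j\le L$, we have $\Delta_j\le r+(j-1)\mathbb E[\theta_j]$. Since $\sum_{j\le L}w_j=1-v_{L+1}$, the value of the rule is at most $r+\mathbb E[Z]$, where
$$Z=\sum_{j\le L}b_j\theta_j,\qquad b_j=(j-1)w_j.$$
By (3), $b_i\le v_i\le v_j$ for $i\ge j$. Hence
$$Z^2\le2\sum_{j\le L}b_j\theta_j\sum_{i=j}^Jb_i\le2\sum_{j\le L}b_jv_j(J-j+1)\theta_j.$$
Taking expectations and using (11) once more,
$$\mathbb E[Z^2]\le2r\sum_{j\le L}w_j(j-1)v_j\le2rL\,v_{L+1}(1-v_{L+1})\le\frac{rL}2.$$
Thus $\mathbb E[Z]\le\sqrt{rL/2}$. Proposition 1 completes the proof in both cases. $\blacksquare$
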